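# Stability of the Ambiguity Kernel of Blind Deconvolution: A Sharp Cube Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ambiguities of blind deconvolution are encoded by the rank two null space of the lifted convolution map, which Choudhary and Mitra characterized outside an exceptional set. We extend the characterization from exact to approximate ambiguities. Over the complex field, a unit norm matrix of rank at most two whose output has norm $\epsilon$ lies within $O(\epsilon^{1/3})$ of this null space, for all signal lengths and with no assumption on the zeros of the signals. The same bound holds for every rank constraint $r\ge2$ and every prescribed output. For rank two the exponent is sharp: the best exponent at lengths $m,n$ is $1/3+O(1/\min(m,n))$, whereas perturbation of zeros gives only $1/(m+n-2)$. Over the real field we obtain the exponent $1/3$ for $r\ge4$, and $1/4$ for the null spaces of ranks two and three.

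## I. Introduction

Blind deconvolution is the recovery of two signals from their convolution, as required in channel estimation and image restoration. Two input pairs have the same output exactly when the difference of their outer products lies in the rank two null space of a linear operator. Choudhary and Mitra [1] called this set the *ambiguity kernel*. Their Theorem 1 describes it, apart from an exceptional subset, by a parametric family and a recursion on the lengths.

A receiver of finite precision also confuses pairs whose outputs are merely close. A description of the kernel accounts for these pairs only if every near ambiguity is close to an exact one. Polynomial factorization is badly conditioned, so one might expect the exponent in such a statement to tend to zero as the signals get longer. We show that over the complex field it tends to $1/3$.

### A. Numerical Examples and Intuition

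Take $x=y=(0,0,0,1)^T$ and
$$x'=(0.001,\,0.02,\,0.2,\,1)^T,\qquad y'=(-0.001,\,0.02,\,-0.2,\,1)^T .$$
The outputs $x\star y$ and $x'\star y'$ differ by $10^{-6}$, while the inputs differ by about $0.2$. Yet $(x,y)$ is identifiable. In general, one can split the zeros of $t^{2d}-\epsilon$ into two consecutive halves. The resulting monic factors are at distance at least $\epsilon^{1/(2d)}$ from $t^d$. So if the true pair is held fixed, the exponent must deteriorate with the length.

The picture changes when both pairs may move. Replacing the first entries of $x$ and $y$ by $-10^{-3}$ and $10^{-3}$ makes the ambiguity above exact.

A parameter count suggests the worst case. Consider four polynomials of degree $d$ with zeros of size $\rho$ and output mismatch $\epsilon=\rho^{2d}$. Their $j$-th coefficients from the top have size $\rho^j$, and the top $j$ coefficients carry about $3j$ free parameters. Exact ambiguities have about $2d$ parameters. One therefore expects to match coefficients only up to $j\approx2d/3$, which leaves an error $\epsilon^{1/3}$. Theorem 2 makes this obstruction rigorous, and Theorem 1 shows that no arrangement of zeros is worse.

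### B. Related Work

Exact ambiguities are well understood. After [1], Walk, Jung, Pfander and Hassibi [2] described all of them over $\mathbb C$ as exchanges of zeros. For square matrices, a closed form for the kernel also appears in the theory of quasi-Bezoutians [3]. Li, Lee and Bresler [4] and Kech and Krahmer [5] found sample complexities at which generic subspace or sparsity constraints avoid the kernel, and [4] also proves stability for random constraints. These results do not describe the approximate ambiguities of unconstrained signals.

For that problem, the best exponent we know from earlier work is $1/(m+n-2)$. It comes from Ostrowski's theorem on the perturbation of zeros [6]. General effective Łojasiewicz inequalities [7], [8] give exponents that are exponentially small in the lengths. Sharp bounds are available for the linear Bézout equation when the zeros are separated [9]. Our equation is bilinear, and we assume no separation. The related problem of finding a nearby singular matrix polynomial has been studied numerically [10].

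Our proofs borrow several ideas. We use as coordinates the zeros of one polynomial and the values of another at those zeros, as in the theory of monopoles [11]. Controlling derivatives by bounded plurisubharmonic functions is a method of Sibony [12]. In the real case we choose coordinates of maximal volume on an isotropic subspace, in the manner of [13], [14].

### C. Contributions and Organization

1. We prove a cube root error bound for the lifted convolution map over $\mathbb C$, for all lengths, all ranks $r\ge2$ and all outputs (Theorem 1).
2. We show that for the ambiguity kernel this exponent is optimal up to $O(1/\min(m,n))$ (Theorem 2).
3. We prove error bounds with length independent exponents over $\mathbb R$, the field considered in [1] (Theorems 1 and 3).

Section II sets up the model. Section III states the results on the kernel, and Section IV translates them to signals and constraint sets. Section V lists what remains open. The longer proofs are in Appendices A–E.

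### D. Notational Conventions

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. We identify $\mathbb K^{j+1}$ with the space $\mathcal P_j$ of polynomials of degree at most $j$, and put $\mathcal P_{-1}=\{0\}$. A dot denotes the derivative in $t$. Norms and distances are Euclidean in the coefficients, and $B(f,\delta)$ is a closed ball.

We write $A\lesssim B$ or $A=O(B)$ if $A\le CB$, where $C$ depends only on the lengths, the rank, and the parameter $K$ when one is present. By transposition, we assume $2\le m\le n$ throughout.

## II. System Model

### A. Lifting

We identify $Q\in\mathbb K^{m\times n}$ with the polynomial $Q(s,t)=\sum Q_{ij}s^{i-1}t^{j-1}$. The lifted convolution map, which sums anti-diagonals, is
$$\mathscr S(Q)(t)=Q(t,t),\qquad\text{so that}\qquad \mathscr S(xy^T)=x\star y .$$
Its rank constrained fibers and null spaces are
$$\mathcal F_r(z)=\{Q:\operatorname{rank}Q\le r,\ \mathscr S(Q)=z\},\qquad \mathcal N_r=\mathcal N_r(m,n)=\mathcal F_r(0).$$
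The ambiguity kernel is $\mathcal N_2$.

**Definition 1 (Stability exponent).** Let $\theta_{\mathbb K}(m,n)$ be the supremum of those $\theta$ for which some constant $C$ satisfies $\operatorname{dist}(Q,\mathcal N_2)\le C\|\mathscr S(Q)\|^\theta$ for all $Q\in\mathbb K^{m\times n}$ of unit norm and rank at most two.

### B. Two Changes of Variables

Suppose that $a\in\mathcal P_{m-1}$ satisfies $1\lesssim\|a\|\lesssim1$. Then $|a(t_0)|\gtrsim1$ for some $t_0\in\{0,\dots,m-1\}$. The maps
$$g(t)\mapsto t^jg(t_0+1/t),\qquad g\in\mathcal P_j,\tag{1}$$
are invertible, have real coefficients and respect products. They make $a(t_0)$ the coefficient of $t^{m-1}$ in $a$. After this change the zeros of $a$ are bounded, and $\|h\|\lesssim\|ah\|$ for $h$ of bounded degree.

The second change equalizes the lengths. Let $a_1,\dots,a_r\in\mathcal P_{m-1}$ be bounded, with $|a_1(t_0)|\gtrsim1$, and put $\omega=(t-t_0)^{n-m}$. Since $a_1$ is invertible modulo $\omega$, any $b_1,\dots,b_r\in\mathcal P_{n-1}$ can be written uniquely as
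$$b_i=h_ia_1+\omega\tilde b_i\quad(i\ge2),\qquad b_1=h_1-\sum_{i\ge2}h_ia_i+\omega\tilde b_1,\tag{2}$$
with $h_i\in\mathcal P_{n-m-1}$ and $\tilde b_i\in\mathcal P_{m-1}$. The correspondence $(a,b)\leftrightarrow(a,h,\tilde b)$ is smooth in both directions. Moreover,
$$\sum a_ib_i=a_1h_1+\omega\sum a_i\tilde b_i,\qquad\text{hence}\qquad \|h_1\|+\Big\|\sum a_i\tilde b_i\Big\|\lesssim\Big\|\sum a_ib_i\Big\|.\tag{3}$$

## III. Stability of the Rank Constrained Null Space

We first record the exact null spaces in a form with no exceptional set. Part 1 is essentially known [2], [3]. Part 2 is the recursion of [1], written as a step of the generalized Schur algorithm [15] at a movable pair of points.

**Proposition 1.** *Let $r\ge2$.*

1. *$Q\in\mathcal N_2$ if and only if*
$$Q(s,t)=u(s)v(t)\big(p(s)q(t)-q(s)p(t)\big)\tag{4}$$
*for some $1\le k<m$, $p,q\in\mathcal P_k$, $u\in\mathcal P_{m-1-k}$ and $v\in\mathcal P_{n-1-k}$.*
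2. *Let $\alpha\ne\beta$ be points of $\mathbb K$ with $Q(\alpha,\beta)\neq0$. Then $Q\in\mathcal N_r(m,n)$ if and only if*
$$Q=(s-\beta)(t-\alpha)P_1+(s-\alpha)(t-\beta)P_2,\tag{5}$$
*where $\operatorname{rank}P_1\le1$, $\operatorname{rank}P_2\le r-1$ and $P_1+P_2\in\mathcal N_r(m-1,n-1)$. In any decomposition (5) with $\operatorname{rank}P_1\le1$, the first term equals $Q(s,\beta)Q(\alpha,t)/Q(\alpha,\beta)$.*

*Proof.* Setting $s=t$ gives both "if" statements.

For part 1, write a nonzero $Q\in\mathcal N_2$ as $x(s)y(t)-x'(s)y'(t)$ with $xy=x'y'$. All four factors are nonzero. Put $u=\gcd(x,x')$, $x=up$ and $x'=uq$. Then $py=qy'$ with $p,q$ coprime, so $y=vq$ and $y'=vp$. Take $k=\max(\deg p,\deg q)$, which is positive because $Q\ne0$.

For part 2, let $Q\in\mathcal N_r$ and $Q_1=Q(s,\beta)Q(\alpha,t)/Q(\alpha,\beta)$. Then $Q_1$ vanishes on $s=\beta$ and on $t=\alpha$. The Schur complement $Q-Q_1$ has rank $\operatorname{rank}Q-1$ and vanishes on $s=\alpha$ and on $t=\beta$. This gives (5), and setting $s=t$ gives $\mathscr S(P_1+P_2)=0$. The last claim follows by substituting $t=\beta$ and $s=\alpha$ in (5). ∎

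The recursion of [1] corresponds to $\{\alpha,\beta\}=\{0,\infty\}$, and its exceptional set arises from fixing these points. We now state the main result.

**Theorem 1.** *Let $\mathbb K=\mathbb C$ and $r\ge2$, or let $\mathbb K=\mathbb R$ and $r\ge4$. There is a constant $C=C(m,n)$ such that*
$$\operatorname{dist}\big(Q,\mathcal F_r(z)\big)\le C\,\|\mathscr S(Q)-z\|^{1/3}$$
*whenever $\operatorname{rank}Q\le r$, $\|Q\|=1$ and $\|\mathscr S(Q)-z\|\le1$.*

In particular, every complex matrix of unit norm and rank at most two lies within $O(\|\mathscr S(Q)\|^{1/3})$ of a matrix of the form (4). The example in Section I-A shows that no length independent exponent exists for $r=1$.

The proof works with the factors. For $f=(a,b,c,e)$ with $a,c\in\mathcal P_{m-1}$ and $b,e\in\mathcal P_{n-1}$ complex, put
$$\Gamma(f)=ab+ce .$$

**Proposition 2.** *Let $K\ge1$. If $\|f\|\le K$, $\|a\|\ge1/K$ and $\|\Gamma(f)-z\|\le1$, then*
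$$\operatorname{dist}(f,\Gamma^{-1}(z))\lesssim\|\Gamma(f)-z\|^{1/3}.$$

*Proof of Theorem 1 and Proposition 2.* Appendix C. ∎

Two lemmas carry the argument. Let $\mathcal U_K$ be the set of $f$ with $\|f\|\le K$ for which the coefficient of $t^{m-1}$ in $a$ has modulus at least $1/K$. Let $G(f)=\operatorname{Disc}(a)\operatorname{Res}(a,c)$, with $a$ and $c$ both given formal degree $m-1$. This is a nonzero polynomial in $f$.

Near a point of $\mathcal U_K$ where $G\ne0$, each zero $\alpha$ of $a$ is a holomorphic function of $f$. So is $\beta_\alpha=c(\alpha)$, and $|\beta_\alpha|\gtrsim|G(f)|$. The first lemma says that the derivative of $\Gamma$ is well conditioned if these functions vary slowly along the fiber.

**Lemma 1.** *Let $f\in\mathcal U_K$ with $G(f)\ne0$, and let $\|\cdot\|_T$ denote the norm of a functional restricted to $T=\ker D\Gamma_f$. Every $z\in\mathcal P_{m+n-2}$ equals $D\Gamma_f(w)$ for some $w$ with*
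$$\|w\|\lesssim\|z\|\Big(1+\sum_\alpha\|d\alpha\|_T\,\frac{\|d\beta_\alpha\|_T}{|\beta_\alpha|}\Big).$$

*Proof.* Appendix A. ∎

The second lemma uses a maximum principle to find a point at which Lemma 1 is effective.

**Lemma 2.** *There are $\epsilon_0,C_1>0$, depending only on $m,n,K$, with the following property. Let $0<\epsilon=\|\Gamma(f_0)-z\|\le\epsilon_0$ and $\delta=C_1(\epsilon\log(1/\epsilon))^{1/3}$. If $B(f_0,2\delta)\subset\mathcal U_K$, then this ball contains a point $f$ with $\|\Gamma(f)-z\|\le\epsilon/2$.*

*Proof.* Appendix B. ∎

Next we show that the cube root cannot be improved.

**Theorem 2.** *Let $5\le m\le n$ and $k=\lfloor(m-2)/3\rfloor$. For all small $\rho>0$ there is a real rank two matrix of unit norm whose output has norm $O(\rho^{6k})$ and whose distance from the complex null space $\mathcal N_2$ is $\gtrsim\rho^{2k+1}$. Consequently*
$$\frac13\le\theta_{\mathbb C}(m,n)\le\frac13+\frac1{6k}.$$

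*Proof.* Appendix D. ∎

The maximum principle behind Lemma 2 needs the complex field. A different argument covers the real null spaces of ranks two and three.

**Theorem 3.** *Let $\mathbb K=\mathbb R$ and $r\ge2$. There is a constant $C=C(m,n)$ such that $\operatorname{dist}(Q,\mathcal N_r)\le C\|\mathscr S(Q)\|^{1/4}$ whenever $\operatorname{rank}Q\le r$ and $\|Q\|=1$.*

*Proof.* Appendix E. ∎

## IV. Consequences for Identifiability

In this section $\mathbb K=\mathbb C$.

### A. Unconstrained Signals

Every near ambiguity is close to an exchange of two factors.

**Corollary 1.** *Let $x,x'\in\mathbb C^m$ and $y,y'\in\mathbb C^n$ have norms in $[1/2,2]$, and let $\epsilon=\|x\star y-x'\star y'\|$. There are $0\le k<m$, $p,q\in\mathbb C^{k+1}$, $u\in\mathbb C^{m-k}$ and $v\in\mathbb C^{n-k}$ such that*
$$\|x-u\star p\|+\|y-v\star q\|+\|x'-u\star q\|+\|y'-v\star p\|\lesssim\epsilon^{1/3}.$$

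*Proof.* We may assume that $\epsilon$ is small, since otherwise $u=v=0$ will do. Apply Proposition 2 to $(x,y,-x',y')$ with $z=0$. The four perturbed signals are nonzero, so they factor as in the proof of Proposition 1. ∎

### B. Constrained Signals

Let $\mathcal K\subset\mathbb C^m\times\mathbb C^n$ be any constraint set with at least two distinct outer products. Let $\mathcal D$ consist of the nonzero differences $xy^T-x'y'^T$ of pairs in $\mathcal K$, scaled to unit norm. Define the noise margin and the distance from the kernel by
$$\mu(\mathcal K)=\inf_{Q\in\mathcal D}\|\mathscr S(Q)\|,\qquad\Delta(\mathcal K)=\inf_{Q\in\mathcal D}\operatorname{dist}(Q,\mathcal N_2).$$

**Corollary 2.** *Uniformly in $\mathcal K$, we have $\Delta(\mathcal K)^3\lesssim\mu(\mathcal K)\le\sqrt m\,\Delta(\mathcal K)$. No power smaller than $3$ is valid for all lengths.*

*Proof.* The inequalities follow from Theorem 1 and $\|\mathscr S\|\le\sqrt m$. Each matrix in Theorem 2 is a difference of two outer products, so constraint sets with two elements give the last claim. ∎

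## V. Conclusions

The ambiguity kernel governs approximate as well as exact ambiguities, and over $\mathbb C$ the optimal length independent exponent is $1/3$. Three questions remain open. For the real kernel, Theorems 2 and 3 only place that exponent in $[1/4,1/3]$. For $r\ge3$ we do not claim that $1/3$ is optimal. Finally, we have not estimated the growth of the constants $C(m,n)$.

## Appendix A: Proof of Lemma 1

Write $w=(w_a,w_b,w_c,w_e)$ and $g=(b,a,e,c)$, so that $D\Gamma_f(w)=g\cdot w$. Let $\ell$ be the leading coefficient of $a$.

*Step 1: three bounded tangent vectors.* Since $m\le n$, the columns of
$$\Phi=\begin{bmatrix}a&0&0\\-b&-e&-c\\0&a&0\\0&0&a\end{bmatrix}$$
lie in $T$. The minor omitting row $i$ is $\pm hg_i$, where $h=a^2$.

If $h(t_1)=0$, then $\Phi(t_1)$ has rank less than three. Multiply $\Phi$ on the right by a constant unitary matrix of determinant one so that its first column vanishes at $t_1$, and divide that column by $t-t_1$. The columns remain in $T$, and they remain bounded because $t_1$ is bounded. The factor $h$ becomes $h/(t-t_1)$.

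After $2(m-1)$ such steps, $\Phi$ has bounded columns in $T$ and its minors are $\pm\ell^2g_i$.

*Step 2: changing the output at one zero.* Fix a zero $\alpha$ of $a$. Let $R_a,R_b,R_c$ be the first three rows of $\Phi(\alpha)$. Their determinant is $\pm\ell^2\beta_\alpha\ne0$. Hence the equations $R_a\nu=R_c\nu=0$, $R_b\nu=1$ have the solution
$$\nu=\pm\frac{R_a\times R_c}{\ell^2\beta_\alpha}.$$
The fourth entry of $\Phi(\alpha)\nu$ also vanishes, because $g(\alpha)\Phi(\alpha)=0$, $a(\alpha)=0$ and $c(\alpha)\ne0$.

Differentiating $a(\alpha)=0$ and $\beta_\alpha=c(\alpha)$ in a direction $w$ gives
$$w_a(\alpha)=-\dot a(\alpha)\,d\alpha(w),\qquad w_c(\alpha)=d\beta_\alpha(w)-\dot c(\alpha)\,d\alpha(w).$$
Apply these identities to the columns of $\Phi$. The term containing $\dot c(\alpha)$ drops out of the cross product, so
$$\frac{\|\nu\|}{|\dot a(\alpha)|}\lesssim\|d\alpha\|_T\frac{\|d\beta_\alpha\|_T}{|\beta_\alpha|}.\tag{6}$$
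The vector
$$w^\alpha=\frac{(0,1,0,0)^T-\Phi(t)\nu}{\dot a(\alpha)(t-\alpha)}$$
is polynomial and obeys the degree bounds. Its $a$, $c$ and $e$ components are bounded by a constant times the right side of (6). Also
$$D\Gamma_f(w^\alpha)=\frac{a(t)}{\dot a(\alpha)(t-\alpha)},$$
which equals one at $\alpha$ and vanishes at the other zeros of $a$.

*Step 3: summation.* Put $w=\sum_\alpha z(\alpha)w^\alpha$. Then $a$ divides $z-D\Gamma_f(w)$, with quotient in $\mathcal P_{n-1}$. Add this quotient to $w_b$, so that $D\Gamma_f(w)=z$. The components $w_a,w_c,w_e$ satisfy the stated bound. So does $w_b$, because $aw_b=z-bw_a-ew_c-cw_e$. ∎

## Appendix B: Proof of Lemma 2

Put $L=\log(1/\epsilon)$. Let $\epsilon$ be small, let $\epsilon^2\le\delta\le1$, and suppose that $\|\Gamma(f)-z\|>\epsilon/2$ throughout $B(f_0,2\delta)\subset\mathcal U_K$. We show that $\delta^3\lesssim\epsilon L$. This proves the lemma on taking $C_1$ large and then $\epsilon_0$ small.

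*Step 1: a one parameter family of fibers.* Cauchy's estimate for a top degree coefficient of $G$ gives a point $f_1\in B(f_0,\epsilon^2)$ with $|G(f_1)|\gtrsim\epsilon^{2\deg G}$. Put $z_1=\Gamma(f_1)-z$, so that $\epsilon/2<\|z_1\|\le2\epsilon$. Define the compact set
$$Y=\{f\in B(f_1,\delta):\ \Gamma(f)-z=\lambda(f)z_1\text{ for some }\lambda(f)\in\mathbb C\}.$$
Then $\lambda(f_1)=1$, and our supposition gives $|\lambda|\ge1/4$ on $Y$.

*Step 2: an extremal point.* Define
$$\Psi(f)=\sum_{a(\alpha)=0}\Big(|\alpha|^2+|c(\alpha)|^{2/L}\Big)+\frac1L\log|G(f)|,$$
where zeros are counted with multiplicity. The sum is continuous, nonnegative and bounded on $\mathcal U_K$, uniformly for $L\ge1$. Hence there is $C_0=C_0(m,n,K)>0$ with $\Psi\le C_0$ on $\mathcal U_K$ and $\Psi(f_1)\ge-C_0$. The upper semicontinuous function
$$F(f)=\frac1{|\lambda(f)|^2}+\frac{\Psi(f)}{4C_0}-\frac{16\|f-f_1\|^2}{\delta^2}$$
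attains its maximum on $Y$ at some $f_2$, and $F(f_2)\ge F(f_1)\ge3/4$. Its first two terms are at most $16$ and $1/4$. It follows that
$$\|f_2-f_1\|<\delta,\qquad|\lambda(f_2)|^2\le2,\qquad\Psi(f_2)\ge-64C_0 .$$
The last inequality gives $|G(f_2)|^{1/L}\gtrsim1$. Thus $G(f_2)\ne0$, and $|\beta_\alpha|^{1/L}\gtrsim1$ at $f_2$ for every zero $\alpha$.

*Step 3: the second order condition.* By Lemma 1, $\Gamma$ is a submersion at $f_2$. So $Y$ is a complex manifold near $f_2$, with tangent space
$$T'=\{w:D\Gamma_{f_2}(w)\in\mathbb Cz_1\}\supset T=\ker D\Gamma_{f_2}.$$
For $w\in T'$, restrict $F$ to a holomorphic curve in $Y$ through $f_2$ with velocity $w$. Its Laplacian at the maximum is nonpositive, and $\log|G|$ is harmonic along the curve. Therefore
$$\frac{|d\lambda(w)|^2}{|\lambda|^4}+\frac1{4C_0}\sum_\alpha\left(|d\alpha(w)|^2+\frac{|\beta_\alpha|^{2/L}}{L^2}\,\frac{|d\beta_\alpha(w)|^2}{|\beta_\alpha|^2}\right)\le\frac{16\|w\|^2}{\delta^2}.$$
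No curvature term of $Y$ appears, because the curve is holomorphic. Every term on the left is nonnegative, so
$$\|d\lambda\|_{T'}\le\frac8\delta,\qquad\|d\alpha\|_T\lesssim\frac1\delta,\qquad\frac{\|d\beta_\alpha\|_T}{|\beta_\alpha|}\lesssim\frac L\delta .$$
Lemma 1 now supplies $w$ with $D\Gamma_{f_2}(w)=z_1$ and $\|w\|\lesssim\epsilon L/\delta^2$. This $w$ lies in $T'$ and satisfies $d\lambda(w)=1$. Hence $1\le8\|w\|/\delta\lesssim\epsilon L/\delta^3$. ∎

## Appendix C: Proofs of Proposition 2 and Theorem 1

### A. Proof of Proposition 2

Put $\epsilon=\|\Gamma(f)-z\|$. Writing $z=1\cdot z'+t^{m-1}z''$ with $\deg z'<m-1$ shows that $\Gamma^{-1}(z)$ has a bounded element. It therefore suffices to treat small $\epsilon$.

After applying (1) and enlarging $K$, we may assume that $B(f,1/K)\subset\mathcal U_K$. Apply Lemma 2 repeatedly, stopping if the residual vanishes. After $j$ steps the residual is at most $2^{-j}\epsilon$. The radii of the successive balls thus sum to $O((\epsilon\log(1/\epsilon))^{1/3})$. For small $\epsilon$ all these balls stay in $B(f,1/K)$, and the iterates converge to a point of $\Gamma^{-1}(z)$.

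It remains to remove the logarithm. Return to the original variables and the original $K$, and put
$$\varphi(\epsilon)=\sup\big\{\operatorname{dist}(f,\Gamma^{-1}(z)):\ \|f\|\le K,\ \|a\|\ge1/K,\ \|\Gamma(f)-z\|\le\epsilon\big\}.$$
This function is semialgebraic by the Tarski–Seidenberg theorem. A nonnegative semialgebraic function either vanishes for all small $\epsilon>0$, or is asymptotic to $\gamma\epsilon^\theta$ with $\gamma>0$ and $\theta\in\mathbb Q$ [16]. We have shown that $\varphi(\epsilon)\lesssim(\epsilon\log(1/\epsilon))^{1/3}$. In the second case this forces $\theta\ge1/3$. In both cases $\varphi(\epsilon)\lesssim\epsilon^{1/3}$. ∎

### B. Proof of Theorem 1

Write a singular value decomposition as $Q=\sum_{i=1}^ra_ib_i^T$, where $\|a_i\|=\|b_i\|$ is nonincreasing in $i$ and zero terms are allowed. All factors have norm at most one, and $\|a_1\|\ge m^{-1/4}$.

Over $\mathbb C$, apply Proposition 2 to $f=(a_1,b_1,a_2,b_2)$ with the target $\Gamma(f)+z-\mathscr S(Q)$. Leave the other terms of $Q$ unchanged.

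Over $\mathbb R$ with $r\ge4$, do the same with
$$f=(a_1+\mathrm ia_2,\ b_1-\mathrm ib_2,\ a_3+\mathrm ia_4,\ b_3-\mathrm ib_4).$$
The complex matrix associated with $f$ has real part $\sum_{i\le4}a_ib_i^T$. Replace these four terms of $Q$ by the real part of the perturbed matrix. That real part has rank at most four, and $\mathscr S$ commutes with taking real parts. ∎

## Appendix D: Proof of Theorem 2

Put $d=3k$. Consider $\Gamma$ on $\mathcal P_d^4$, and let $X=\Gamma^{-1}(0)$ over $\mathbb C$.

*Step 1: a dimension count.* The cone $X$ meets the subspace $\{(g,g,h,th):g\in\mathcal P_d,\ h\in\mathcal P_{d-1}\}$ only at the origin, since $g^2+th^2=0$ forces $g=h=0$. This subspace has dimension $2d+1$, so $\dim_{\mathbb C}X\le2d+3$.

Let $P=(t+1)^k$, $R=(t-1)^k$ and $f^\circ=(P^3,R^3,P^2R,-PR^2)\in X$. Then
$$D\Gamma_{f^\circ}(w)=R^3w_a+P^3w_b-PR^2w_c+P^2Rw_e .$$
Use the bases $(t+1)^i(t-1)^{j-i}$, $0\le i\le j$, of the spaces $\mathcal P_j$. In these bases two facts are visible.

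- The derivative maps $\mathcal P_d^4$ onto $\mathcal P_{2d}$.
- It is injective on $\mathcal P_{k-2}^4$, and the image of this subspace is spanned by the $(t+1)^i(t-1)^{4k-2-i}$ with $i\not\equiv-1\pmod k$.

The latter image does not contain the constant $1$. Indeed, every coefficient of $1$ in this basis is nonzero, by the binomial expansion of $((t+1)-(t-1))^{4k-2}$.

Let $\pi$ record the coefficients of $t^{k-1},\dots,t^d$ in all four polynomials, so that $\ker\pi=\mathcal P_{k-2}^4$. By the first fact, the real $f$ near $f^\circ$ for which $\Gamma(f)$ is a constant polynomial form a manifold of dimension $2d+4$. By the second, its tangent space at $f^\circ$ meets $\ker\pi$ trivially. Its image under $\pi$ therefore has dimension $2d+4$.

The Zariski closure of $\pi(X)$ has complex dimension at most $2d+3$, so its real points have real dimension at most $2d+3$. We can thus fix a real $f$ near $f^\circ$ such that $\Gamma(f)$ is constant and $\pi(f)$ is at positive distance from $\pi(X)$. All four components of $f$ have degree $d$.

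*Step 2: scaling.* For $0<\rho\le1$ put $f_\rho(t)=\rho^df(t/\rho)$, with components $a_\rho,b_\rho,c_\rho,e_\rho$. This scaling maps $X$ onto itself and multiplies the coefficient of $t^j$ by $\rho^{d-j}$. Since $d-j\le2k+1$ for $j\ge k-1$,
$$\|\Gamma(f_\rho)\|\lesssim\rho^{6k},\qquad\operatorname{dist}(f_\rho,X)\gtrsim\rho^{2k+1}.\tag{7}$$
As $\rho\to0$, each component of $f_\rho$ tends to a nonzero multiple of $t^d$.

*Step 3: lifting to square matrices.* We use the following fact. Let $A,B$ stay near fixed matrices with $j$ independent columns. Then any $Q'$ of rank at most $j$ within a small distance $\delta$ of $AB^T$ has factors within $O(\delta)$ of $A,B$. Explicitly, take $A'=Q'(B^T)^+$ and $B'^T=(A')^+Q'$, where $+$ denotes the pseudoinverse.

For $l\ge1$ define the square matrix of size $d+l+1$
$$Q_{\rho,l}=\big((s+1)(t-1)\big)^la_\rho(s)b_\rho(t)+\big((s-1)(t+1)\big)^lc_\rho(s)e_\rho(t).$$
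Its output is $(t^2-1)^l\Gamma(f_\rho)$. Its limit as $\rho\to0$ has rank two and does not vanish at $(1,-1)$.

Let $Q'\in\mathcal N_2$ be within a small distance $\delta$ of $Q_{\rho,l}$. Decompose both matrices as in (5), with $(\alpha,\beta)=(1,-1)$. By the formula for the first term in Proposition 1, the pieces $P_1',P_2'$ of $Q'$ are within $O(\delta)$ of those of $Q_{\rho,l}$. There are two cases.

- If $l>1$, then $P_1'+P_2'$ is an element of the smaller kernel within $O(\delta)$ of $Q_{\rho,l-1}$.
- If $l=1$, factoring the rank one matrices $P_1'$ and $P_2'$ gives a point of $X$ within $O(\delta)$ of $f_\rho$.

Induction on $l$ and (7) yield $\operatorname{dist}(Q_{\rho,l},\mathcal N_2)\gtrsim\rho^{2k+1}$.

*Step 4: unequal lengths.* Take $l=m-1-d\ge1$ and $\omega=(t-2)^{n-m}$. Write the two terms of $Q_{\rho,l}$ as $a_i(s)b_i(t)$, and note that $|a_1(2)|\gtrsim1$ for small $\rho$.

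Suppose that $Q'\in\mathcal N_2(m,n)$ is within a small distance $\delta$ of $\omega(t)Q_{\rho,l}$. It has factors $a_i',b_i'$ within $O(\delta)$ of $a_i,\omega b_i$. Applying (2) to them gives $\tilde b_i'$ within $O(\delta)$ of $b_i$, and (3) gives $\sum a_i'\tilde b_i'=0$. Step 3 then forces $\delta\gtrsim\rho^{2k+1}$.

The matrix $\omega(t)Q_{\rho,l}$ has a nonzero limit, so normalizing it gives the required example. This proves the upper bound on $\theta_{\mathbb C}$. The lower bound is Theorem 1. ∎

## Appendix E: Proof of Theorem 3

We may assume $r\le m$. Factor $Q$ as in Appendix C. By (2) and (3), it suffices to correct the factors $(a_i,\tilde b_i)$, which have equal lengths. The corrected factors are then substituted in (2), with $h_1=0$ and the other $h_i$ unchanged.

Put $d=m-1$ and apply (1). We are given bounded real $a,b\in\mathcal P_d$ and $A,B\in\mathcal P_d^{r-1}$, where the coefficient of $t^d$ in $a$ has modulus $\gtrsim1$. Put
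$$z=ab+A\cdot B,\qquad\epsilon=\|z\|.$$
We must make $z$ vanish by a real perturbation of size $O(\epsilon^{1/4})$. We may assume that $0<\epsilon\le1$ and, by continuity, that $a$ has simple zeros.

*Step 1: choosing $a$.* The substitutions
$$(a,b,A,B)\mapsto\big(a-\nu\cdot A-\mu\cdot B-(\mu\cdot\nu)b,\ b,\ A+b\mu,\ B+b\nu\big)$$
preserve $z$ and compose additively in $(\mu,\nu)\in\mathbb C^{2r-2}$. Fix a real cube of parameters centered at $0$, small enough that the leading coefficient of the new $a$ stays $\gtrsim1$ on a fixed complex neighborhood of the cube.

Apply the substitution from this cube that maximizes $|\operatorname{Disc}(a)|$. It and its inverse are bounded. The discriminant is a nonzero polynomial of bounded degree in $(\mu,\nu)$. By equivalence of norms, it has no complex zero within some distance $\sigma\gtrsim1$ of the maximizer.

Consequently, for each component $h$ of the new $A$ or $B$, the zeros of $a-\tau h$ are simple and bounded for complex $|\tau|<\sigma$. Let $\alpha(\tau)$ be the branch through a zero $\alpha$ of $a$. Its derivative at $0$ is $h(\alpha)/\dot a(\alpha)$, which is $O(1)$ by Cauchy's estimate.

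A point that is a zero of $a-\tau h$ for two values of $\tau$ is a zero for all $\tau$. Hence a nonconstant branch is injective and omits the other zeros of $a$. If $\alpha$ is not real, such a branch omits $\bar\alpha$, and Koebe's quarter theorem bounds its derivative by $4|\alpha-\bar\alpha|/\sigma$.

Put $\iota_\alpha=1$ for real $\alpha$ and $\iota_\alpha=|\operatorname{Im}\alpha|$ otherwise. We have shown that $\|A(\alpha)\|+\|B(\alpha)\|\lesssim\iota_\alpha|\dot a(\alpha)|$. Since $z(\alpha)=A(\alpha)\cdot B(\alpha)$ and $|z(\alpha)|\lesssim\epsilon$,
$$\frac{|z(\alpha)|}{|\dot a(\alpha)|}\lesssim\kappa_\alpha^2,\qquad\text{where }\kappa_\alpha=\epsilon^{1/4}\iota_\alpha^{1/2}.\tag{8}$$

*Step 2: paired functionals.* Choose $d$ bounded real auxiliary points, at distance at least one from each other and from the zeros of $a$. Let $\Pi$ be $a$ times the monic polynomial vanishing at these points. Let $\mathcal L$ be the real space of pairs $(U,V)\in\mathcal P_{d-1}^{r-1}\times\mathcal P_{d-1}^{r-1}$. It has dimension $N=2d(r-1)$.

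At each zero $\zeta$ of $\Pi$ define the vectors of functionals
$$\xi_\zeta=M_\zeta^{-1}U(\zeta),\qquad\eta_\zeta=M_\zeta^TV(\zeta)/\dot\Pi(\zeta).$$
Here $M_\zeta$ is invertible, $M_{\bar\zeta}=\overline{M_\zeta}$, and $M_\zeta=I$ at the auxiliary points. At a zero $\alpha$ of $a$, let the first column of $M_\alpha$ be $A(\alpha)/\kappa_\alpha$ if this is nonzero, and take all remaining columns sufficiently short. By (8), every component of $\xi_\alpha$ and $\eta_\alpha$, evaluated on $(A,B)$, is then $O(\kappa_\alpha)$.

Since $\deg(U\cdot V)\le\deg\Pi-2$, the residue theorem gives
$$\sum_\zeta\xi_\zeta\cdot\eta_\zeta=0\quad\text{on }\mathcal L.\tag{9}$$
Combine conjugate terms using $2\operatorname{Re}(\xi\eta)=2\operatorname{Re}\xi\operatorname{Re}\eta-2\operatorname{Im}\xi\operatorname{Im}\eta$. Absorbing the constants into the factors, we write the left side of (9) as a sum of $N$ products of two real functionals.

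*Step 3: a selection of maximal volume.* Select one factor from each of the $N$ products. Call the selection *admissible* if, at every nonreal zero, the real and imaginary parts of a complex functional are selected together. Selecting all $\xi$ at the zeros of $a$ and all $\eta$ at the auxiliary points is admissible, and it gives coordinates on $\mathcal L$.

Choose an admissible selection whose determinant in a fixed basis of $\mathcal L$ has maximal modulus. Let $\mathbf u\in\mathbb R^N$ be the selected coordinates, and write the unselected ones as $H\mathbf u$. By (9), $H$ is skew-symmetric.

Exchanging the choices in an index set $I$ multiplies the determinant by the principal minor $\det H_{I,I}$, which is the square of a Pfaffian. Let $i,j$ be indices belonging to auxiliary points. Maximality gives the following bounds.

- We have $|H_{ij}|\le1$, and $|H_{ik}|\le1$ if $k$ belongs to a real zero of $a$.
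- If $k,l$ are the two indices of one complex functional, then $|H_{kl}|\le1$ and $|H_{ij}H_{kl}-H_{ik}H_{jl}+H_{il}H_{jk}|\le1$. Hence $|H_{ik}H_{jl}-H_{il}H_{jk}|\le2$.

*Step 4: the correction.* Let $\phi$ be a selected component of $\xi_\alpha$ or $\eta_\alpha$, where $a(\alpha)=0$ and $\operatorname{Im}\alpha\ge0$. Put $v=\phi(A,B)$, so that $|v|\lesssim\kappa_\alpha$. We construct a real pair $E_\phi$ of degree at most $d$ and norm $O(\epsilon^{1/4})$ such that $\phi(E_\phi)=v$, while the other selected functionals at zeros of $a$ vanish on $E_\phi$.

Let $J$ be the real linear map that sends a value of $\phi$ to the element of $\mathcal L$ with that value and with all other selected coordinates zero. The values at the auxiliary points define a norm on $\mathcal L$ equivalent to the coefficient norm. If $\alpha$ is real, the first bound of Step 3 therefore gives $\|J\|\lesssim1$, and we take $E_\phi=J(v)$.

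If $\alpha$ is not real, the second bound of Step 3 shows that the singular values $\sigma_1\ge\sigma_2$ of $J$ satisfy $\sigma_1\sigma_2\lesssim1$. There are two candidates for $E_\phi$.

- The first is $J(v)$, of norm at most $\sigma_1|v|$.
- The second is $gJ(v_2)$, where $|v_2|=1$, $\|J(v_2)\|=\sigma_2$, and $g$ is the real affine polynomial with $g(\alpha)=v/v_2$. Its norm is $O(\sigma_2|v|/\iota_\alpha)$.

Multiplication by $g$ multiplies each functional at $\zeta$ by $g(\zeta)$. By admissibility, it preserves the required vanishing. The smaller candidate has norm at most the geometric mean of the two bounds, which is $O(|v|\iota_\alpha^{-1/2})=O(\epsilon^{1/4})$.

Finally, put $(A',B')=(A,B)-\sum_\phi E_\phi$. At each zero $\alpha$ of $a$, one factor of every product in $\xi_\alpha\cdot\eta_\alpha$ vanishes on $(A',B')$. Thus $a$ divides $A'\cdot B'$, and $b'=-A'\cdot B'/a$ is a real element of $\mathcal P_d$ with $ab'+A'\cdot B'=0$. The identity
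$$a(b'-b)=A\cdot B-A'\cdot B'-z$$
gives $\|b'-b\|\lesssim\epsilon^{1/4}$. Undoing the bounded changes of variables completes the proof. ∎
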